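# Nonlinear ICA Using the Fewest Classes: Only Algebraic Sources Can Be Mixed

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear ICA can recover $n$ sources from an unknown mixture when their distributions change across observed classes. The standard nonparametric theory asks for $2n+1$ classes, and it has been proposed that two are enough if the mixing function preserves volume. In fact $n$ classes are needed with volume preservation, and in general $n+1$ without it. We prove a Darmois–Skitovich theorem at exactly these numbers, for every $n\ge3$. Within an explicit class of smooth priors, defined mainly by linear independence of score functions, the model is identifiable unless every source is algebraic. No genericity is assumed. For analytic models whose log-likelihood map has a fold, we also determine all possible solutions, with no condition on the estimated prior beyond independence. At most one is spurious, and a scalar test at a single point can exclude it. The proofs move the problem to a possibly complex singularity of the likelihood, where the converse of Abel's theorem applies.

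## 1 Introduction

Linear independent component analysis (ICA) rests on the Darmois–Skitovich theorem, which says that only Gaussian sources can be mixed without losing independence (Comon, 1994). The theorem is useful because it names the exceptions, so it can be applied to any given model.

Nonlinear ICA has no such theorem for a single distribution (Hyvärinen & Pajunen, 1999). It becomes identifiable when the sources are independent within each of several classes. For nonparametric sources, the standard guarantee uses $2n+1$ classes (Hyvärinen et al., 2019), so ten classes support only four sources.

Yang et al. (2022) asked whether volume preservation of the mixing function can replace most of these classes, and proposed that two suffice. For $n\ge3$ this is not correct (Theorem 3). Their computation is nevertheless valid at the mode, where volume preservation makes the Hessian of the log-density transform as a tensor.

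In this work, we show that such critical points carry enough information to determine the model, provided they are used together. The critical points of linear combinations of the class log-densities form a hypersurface, the *fold*. On it, the identifiability problem becomes a classical problem of algebraic geometry. If the model has no real fold, differential algebra supplies a complex one. **The contributions are the following:**

1) We prove identifiability from $n$ classes for volume-preserving mixing, and from $n+1$ classes for arbitrary mixing. The conditions are explicit and concern only the one-dimensional priors. One non-algebraic source guarantees the recovery of all sources.

2) For analytic models with a real fold, we show that the only possible spurious solution is a reflection in the fold, and we give a test that rules it out.

3) We show that these numbers of classes cannot be lowered. Volume preservation therefore saves exactly one class.

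## 2 Backgrounds

### 2.1 Definition and the Key Problem

The data are $\mathbf x=\mathbf f(\mathbf s)$, where the components of $\mathbf s$ are independent given an observed class $u$. An estimating function $\mathbf g$ is a solution if the components of $\mathbf z=\mathbf g(\mathbf x)$ are also independent given $u$. We call $\mathbf h=\mathbf g\circ\mathbf f$ *trivial* if it is a point-wise transformation composed with a permutation.

Each log-likelihood ratio is a sum of univariate functions of $\mathbf s$, and also of $\mathbf z$. The usual proofs differentiate these identities and need many of them. With only $n$ identities, this approach gives nothing, because $n$ equations merely define $\mathbf z$ as a function of $\mathbf s$. All the remaining information lies in one nonlinear equation, the one for the Jacobian determinant.

### 2.2 Existing Solutions

One line of work restricts the sources. Hyvärinen et al. (2019) require a rank condition on $2n$ likelihood ratios. Khemakhem et al. (2020) use $nk+1$ classes for exponential families of order $k$. For $k=1$, this gives the sufficient statistics up to a linear map, as in Hyvärinen & Morioka (2016). Sorrenson et al. (2020) observed successful recovery with fewer classes than the theory requires.

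A second line restricts the mixing function, for instance to be piecewise affine (Kivva et al., 2022) or to come from an acyclic causal model (Montagna & Locatello, 2026). Buchholz et al. (2022) showed that volume preservation with one class is insufficient.

In probability, maps that preserve independence have been related to Yang–Baxter maps (Sasada & Uozumi, 2022) and to planar web geometry (Gyotoku, 2026). The closest geometric result is the Lie–Wirtinger theorem on hypersurfaces that are sums of curves in two ways (see Little, 1983). It starts from $n+1$ additive identities, one more than we have. We borrow its main tool, the converse of Abel's theorem (Griffiths, 1976; Henkin & Passare, 1999), as well as the embedding method of Seidenberg (1958).

## 3 The Nonlinear ICA Framework

### 3.1 Definition of Generative Model

The sources range over a product $S$ of open intervals, with smooth positive densities

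$$p(\mathbf s|u)=\prod_{i=1}^n p_i(s_i|u).\tag{1}$$

The mixing function $\mathbf f$ is a smooth diffeomorphism from $S$ onto the data manifold. We treat two settings at once.

| Setting | Classes | $\ell_i(s_i)\in\mathbb R^n$ | $m_i(s_i)$ |
|---|---|---|---|
| (V) $\mathbf f$ and $\mathbf g$ preserve volume | $u=1,\dots,n$ | $(\log p_i(s_i\mid u))_{u=1}^n$ | $1$ |
| (G) $\mathbf f$ and $\mathbf g$ are arbitrary | $u=0,\dots,n$ | $\big(\log\frac{p_i(s_i\mid u)}{p_i(s_i\mid 0)}\big)_{u=1}^n$ | $p_i(s_i\mid 0)$ |

Define the *score vector* $\psi_i=\ell_i'$ of source $i$, and put

$$L(\mathbf s)=\sum_i\ell_i(s_i),\qquad J(\mathbf s)=\frac{\det(\psi_1,\dots,\psi_n)}{\prod_i m_i}.\tag{2}$$

The direction $[\psi_i(s_i)]$ traces the *score curve* of source $i$ in $\mathbb{CP}^{n-1}$. Where $\psi_{i1}\ne0$, we use the intrinsic quantities

$$t_i=\ell_{i1},\qquad v_i=\frac{\psi_i}{\psi_{i1}}=(1,y_i),\qquad r_i=\frac{d}{dt_i}\log\Big|\frac{m_i}{\psi_{i1}}\Big|.\tag{3}$$

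Source $i$ is *algebraic* on an interval if $(y_i,r_i)$ stays on an algebraic curve there. Its functions $\ell_i$ are then integrals of algebraic functions of $t_i$. It is *nowhere algebraic* if this happens on no interval.

### 3.2 Definition of Estimating Model

The estimating function $\mathbf g$ is a smooth diffeomorphism onto a product of intervals. It sends the data of class $u$ to a product density $q(\mathbf z|u)$. Quantities built from $q$ carry a hat. In both settings, the change of variables formula gives

$$\hat L\circ\mathbf h=L,\qquad \hat J\circ\mathbf h=\pm J.\tag{4}$$

## 4 Theoretical Analysis

We use three conditions on a prior.

*(i) No arc of a score curve lies in a line or a conic.*

*(ii) No irreducible algebraic curve contains arcs of the score curves of two different sources.*

*(iii) For each source, the $n$ components of $\psi_i$ are linearly independent functions on every interval.*

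**Theorem 1 (identifiability from the fewest classes).** *Let $n\ge3$, in setting (V) or (G), and let $p$ and $q$ satisfy (i)–(iii). If at least one true source is nowhere algebraic, then $\mathbf g\circ\mathbf f$ is trivial.*

**Remarks.** Condition (iii) says that no class is redundant for any source. For $n\ge4$ it implies (i). Condition (ii) says that different sources respond differently to the class, much like the distinct variance ratios of Yang et al. (2022). If no score curve has an algebraic arc, then (iii) is the only condition left. The proof is local, and it does not assume that $\mathbf h$ or the densities are analytic.

The next theorem covers algebraic sources, needs no condition on $q$, and does not need (iii). Call $\mathbf s^0$ a *fold point* if there are nonzero vectors $\theta$ and $c$ such that, at $\mathbf s^0$, any $n-1$ of the $\psi_i$ are linearly independent and

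$$\theta\cdot\psi_i=0,\qquad\sum_ic_i\psi_i=0,\qquad \kappa_i:=\theta\cdot\psi_i'\ne0,\qquad Q:=\sum_i\kappa_ic_i^2\ne0.\tag{5}$$

Near a fold point, $L$ is two-to-one off a hypersurface. Let $\sigma$ be the involution that exchanges the two preimages.

**Theorem 2 (all solutions).** *Let $n\ge3$, in setting (V) or (G), and let $p$, $q$ and $\mathbf h$ be analytic. Suppose that $p$ satisfies (i) and (ii) and has a fold point $\mathbf s^0$. Then either $\mathbf h$ is trivial, or $\mathbf h\circ\sigma$ is trivial near $\mathbf s^0$. In the second case:*

*(a) $\sigma$ preserves the distribution of every class near $\mathbf s^0$;*

*(b) $X^2J(\mathbf s^0)=0$ for every vector field $X=J\,(DL)^{-1}e$ with $e\in\mathbb R^n$;*

*(c) if $p$ also satisfies (iii), every source is algebraic.*

**Remarks.** Volume preservation makes fold points easy to find. In setting (V), a nondegenerate mode of class $u$ is a fold point as soon as any $n-1$ score vectors are independent there. Indeed, we can take $\theta=e_u$, and then all $\kappa_i<0$.

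The field $X$ equals $\operatorname{adj}(DL)e/\prod m_i$, so it is regular at the fold. At such a mode, with $e=e_u$, the number in (b) is a nonconstant affine function of the third derivatives of the $\log p_i(\cdot|u)$. If this number is nonzero, the model is identifiable.

**Theorem 3 (fewer classes fail).** *Suppose there are fewer classes, so that $L$ has $k$ components with $1\le k\le n-1$. Assume that some set $\{L_1>a\}$ is relatively compact in $S$ and contains a point where $DL$ has rank $k$. Then there is a nontrivial solution with $q=p$.*

**Remarks.** In setting (V), the compactness holds whenever $p(\cdot|1)$ vanishes at infinity. In particular, two concentric Gaussians with distinct variance ratios do not identify $n\ge3$ sources, contrary to Theorems 1 and 2 of Yang et al. (2022). Their Lemma 1 normalizes the map to vanish at an arbitrary point, and the remark following it normalizes the means to vanish too. Both normalizations are possible only at the common mean.

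All proofs are in Appendix A. The idea behind Theorem 1 is as follows. The second solution depends algebraically on the first (Lemma 3), so it can be carried along to a fold (Lemma 1). There, a score curve that is not shared by both solutions must be algebraic, and all its intersections with a moving hyperplane must come from sources (Lemma 2). There are too few sources for this, so only the identity and $\sigma$ remain (Lemma 4). Finally, $\sigma$ can occur only for algebraic sources (Lemma 5).

## 5 Examples

### 5.1 An Identifiable Family

In setting (V), let $p_i(s|u)=p_*(s-\mu_{ui})$ with $p_*=\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$. Suppose that $\mu_{1i},\dots,\mu_{ni}$ are distinct for each $i$. The scores

$$\psi_{iu}(s)=\mu_{ui}-s+\tanh(s-\mu_{ui})$$

have distinct complex poles, so (iii) holds. Since $s$ and $e^{2s}$ are algebraically independent, the Zariski closure of a score curve is a union of lines through $[1:\dots:1]$. It is irreducible and spans $\mathbb{CP}^{n-1}$, so it is not a curve. Hence this prior meets all the requirements of Theorem 1, for every such choice of shifts.

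### 5.2 Conics Must Be Excluded

Take $n=3$ in setting (V), write $x=e^{s_1}$ and $y=e^{s_2}$, and fix positive $A\ne B$. Let

$$p_1(s_1|u)\propto x^{\lambda_u}e^{-a_uAx-b_u/x},\qquad p_2(s_2|u)\propto y^{\lambda_u}e^{-a_u/y-b_uBy},$$

where $a_u,b_u>0$ and the three vectors $(\lambda_u,a_u,b_u)$ are independent. Croydon & Sasada (2020) studied the map $(x',y')=(yR,x/R)$ with $R=(1+Bxy)/(1+Axy)$. It preserves $ds_1ds_2$, and

$$x'y'=xy,\qquad 1/x'+By'=Ax+1/y,\qquad Ax'+1/y'=1/x+By.$$

Thus it preserves independence in every class. Add an untouched third source from Section 5.1. All hypotheses of Theorem 1 now hold except (i), since the first two score curves are distinct conics, and the conclusion fails.

## 6 Conclusion

At the smallest possible number of classes, and under conditions (i)–(iii), nonlinear ICA can fail only when all sources are algebraic. Volume preservation lowers that number from $n+1$ to $n$. It also places a fold at the modes of the data, where identifiability can be tested.

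Three cases are not settled here. Condition (i) excludes $n=2$. It also excludes exponential families with at most two statistics, including Gaussians. Finally, we do not know whether the reflection in Theorem 2 actually occurs for some algebraic prior satisfying (i)–(iii).

## A Proofs of the Identifiability Theorems

We first prove five lemmas on power series, and then apply them to smooth models. Throughout Section A.1, $n\ge3$.

### A.1 Lemmas on Nets

**Nets.** A *net* consists of complex formal power series $v_i(t_i)=(1,y_i(t_i))\in\mathbb C^n$ and $r_i(t_i)$, for $i=1,\dots,n$, such that $V=(v_1,\dots,v_n)$ has $\det V\not\equiv0$. We set

$$dL=\sum_iv_i\,dt_i,\qquad \varpi=\sum_ir_i\,dt_i-d\log\det V.\tag{6}$$

For the net of a prior, Eq. 3 gives $\varpi=-d\log|J|$.

Let $\Gamma_i\subset\mathbb{CP}^{n-1}$ be the Zariski closure of $[v_i]$, which is irreducible. For nets, the three conditions mean: (i) $\Gamma_i$ is not contained in a line or conic; (ii) those $\Gamma_i$ that are curves are distinct; (iii) $\Gamma_i$ lies in no hyperplane.

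**Fields.** Let $\Bbbk\subset\mathbb C$ be a countable algebraically closed field containing all coefficients. Let $K_i$ be generated over $\Bbbk$ by $v_i$, $r_i$ and their derivatives. The derivations $\partial/\partial L_u=\sum_i(V^{-1})_{iu}\partial_i$ act on $K=K_1\cdots K_n$. Let $K_0\subset K$ be the differential field generated by the coefficients of $\varpi$ in the basis $dL_u$.

We use two standard facts. By the Wronskian criterion, a differential subfield of $\mathbb C((t))$ with constants $\Bbbk$ is linearly disjoint from $\mathbb C$ over $\Bbbk$. Also, fields of series in separate variables are linearly disjoint over $\mathbb C$. Hence $K$ is the fraction field of $\bigotimes_\Bbbk K_i$, and any differential $\Bbbk$-embeddings $K_i\to\mathbb C[[t_i]]$ combine into a differential embedding of $K$. The image is a *conjugate net*. It has the same $\Gamma_i$ and satisfies the same algebraic differential equations. The same holds for larger differential subfields of the $\Bbbk((t_i))$.

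**Folds.** A convergent net has a fold at a point if the conditions around Eq. 5 hold there with $v_i$ in place of $\psi_i$. These conditions are invariant under reparametrization of the sources, and they imply that all $c_i\ne0$.

On $D=\{\det V=0\}$ we have $\operatorname{adj}V=\mu\,c\theta^\top$ with $\mu\ne0$, so

$$\partial_i\det V=\mu c_i\kappa_i.\tag{7}$$

As $Q\ne0$, the kernel direction $c$ of $dL$ is transverse to $D$. By Whitney's fold normal form, there are holomorphic coordinates on the source and target in which

$$L=(w,\tau^2),\qquad D=\{\tau=0\},\qquad\sigma(w,\tau)=(w,-\tau).$$

Let $t_i(\theta)$ solve $\theta\cdot v_i(t_i)=0$. Then $dt_i=-v_i\cdot d\theta/\kappa_i$, so $[\theta]\mapsto t(\theta)$ is a local parametrization of $D$. The tangent space of $L(D)$ is $\theta^\perp$. On $D$, the map $d\sigma$ fixes $TD$ and reverses $c$, which gives

$$\partial_i\sigma_j=\delta_{ij}-2c_j\kappa_ic_i/Q.\tag{8}$$

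**Lemma 1 (moving to a fold).** *Let a net satisfy (ii) and (iii). Let $E_i\supset K_i$ be finitely generated differential subfields of $\Bbbk((t_i))$. There are differential $\Bbbk$-embeddings of the $E_i$ into convergent power series such that the conjugate net has a fold at $0$.*

*Moreover, the compositum $E$ of the images has a subfield $E'\supset E_1$ with $\operatorname{trdeg}(E/E')=1$, whose nonzero elements are holomorphic and nonzero at $0$.*

**Proof.** *Step 1: Taylor embeddings.* Any $\Bbbk$-embedding of fields $\iota:E_i\to\mathbb C$ gives a differential embedding
$$f\mapsto\sum_m\iota(f^{(m)})\,t_i^m/m!.$$
Fix a differential transcendence basis of $E_i$, and suppose that $\iota$ is bounded on the set of all its derivatives. Then the series of the basis elements converge. Each other generator satisfies an explicit rational differential equation over them. Its denominator is a nonzero element of $E_i$, hence nonzero at $0$. By Cauchy's theorem, all the series converge.

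Every embedding of $\Bbbk(y_i)$ extends to such an $\iota$. Indeed, choose a transcendence basis of $E_i/\Bbbk(y_i)$ that contains all but finitely many of those derivatives. Give its elements bounded values, algebraically independent over any prescribed countable field. We call this a *free extension*.

*Step 2: choice of points.* Take $\theta$ with coordinates algebraically independent over $\Bbbk$. By (iii), the section $\Gamma_i\cap\theta^\perp$ spans $\theta^\perp$. It is finite if $\Gamma_i$ is a curve, and irreducible otherwise (Harris, 1992, Proposition 18.10).

Choose a subset $A_i$ of this section that is a basis of $\theta^\perp$. In the irreducible case, take each point generic over $\theta$ and all earlier choices. For $a\in A_i$, a count of transcendence degrees shows that $(a,[\theta])$ is generic in the incidence variety of points of $\Gamma_i$ and hyperplanes through them. Thus $a$ defines an embedding of $\Bbbk(y_i)$. After choosing all points, extend each of these embeddings freely over everything chosen so far.

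The hyperplane $\theta$ is then still generic among those through $a$. Since $v_i'=(0,y_i')$ is not a multiple of $v_i$, we get $\kappa_a:=\theta\cdot\iota(v_i')\ne0$.

*Step 3: any $n-1$ points from different $A_i$ are independent.* A generic point of a spanning irreducible section cannot create such a dependence, so we need only consider curves. We use the classical trisecant argument.

Suppose that $a_1,\dots,a_k$ is a minimal dependent set, with $k\le n-1$. As $\theta$ is generic, the dependence persists when $\theta$ moves. If $k=2$, two curves coincide, contrary to (ii). Otherwise write $a_k=\sum_{i<k}\lambda_ia_i$ with all $\lambda_i\ne0$.

Local parameters on the curves satisfy $dx_i=-a_i\cdot d\theta/(\theta\cdot a_i')$. Hence $x_1,\dots,x_{k-1}$ are independent, and $x_k$ is a function of them with nonzero partial derivatives. Differentiating the dependence shows that $a_1'$ and $a_2'$ are both nonzero multiples of $a_k'$ modulo $\operatorname{span}(a_1,\dots,a_{k-1})$.

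Now move only $x_1$. Then $a_1'\in\mathbb Ca_1+W$, where $W=\operatorname{span}(a_2,\dots,a_{k-1},a_2')$ is fixed. So $a_1$ stays in a subspace of dimension at most $k\le n-1$, contrary to (iii).

*Step 4: some choice has $Q\ne0$.* Fix $a_i\in A_i$ for $i\ge3$. Let $\nu\ne0$ be a linear form on $\theta^\perp$ that vanishes on them. On $\ker\nu$, define the nondegenerate quadratic form $N(\sum_{i\ge3}x_ia_i)=\sum_{i\ge3}\kappa_{a_i}x_i^2$.

For $a\in A_1$ and $b\in A_2$, put $\bar a=a/\nu(a)$ and $\bar b=b/\nu(b)$, as Step 3 allows. Up to a nonzero factor, the tuple $(a,b,a_3,\dots,a_n)$ has
$$Q=\frac{\kappa_a}{\nu(a)^2}+\frac{\kappa_b}{\nu(b)^2}+N(\bar a-\bar b).$$
If this vanished for all $a$ and $b$, taking a difference in each variable would make every $\bar a-\bar a^*$ orthogonal under $N$ to every $\bar b-\bar b^*$. Both families span $\ker\nu\ne0$, which is a contradiction. So some tuple gives a fold.

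*Step 5: the field $E'$.* The $n-1$ chosen points with $i\ne2$ determine $[\theta]$. They therefore generate a field of transcendence degree
$$n-1+\sum_{i\ne2}(\dim\Gamma_i-1)=\sum_{i\ne2}\dim\Gamma_i,$$
so they are jointly generic. The remaining point adds $\dim\Gamma_2-1$ to the transcendence degree. All extensions were free. Hence evaluation at $0$ is injective on the ring generated by the $E_i$ with $i\ne2$ and by all but one element of a suitable transcendence basis of $E_2$. Take $E'$ to be its fraction field. □

The next lemma is a form of the converse of Abel's theorem. We include the classical argument because we also need its linearization.

Write $\theta=(-\beta,\alpha)$. Consider finitely many holomorphic curves $y_a$ and functions $\phi_a$. Let $t_a(\alpha,\beta)$ solve $\alpha\cdot y_a(t_a)=\beta$, with $\alpha\cdot y_a'\ne0$. For a polynomial $P$, put

$$M(P)=\sum_aP(y_a(t_a))\,\partial_\beta\big[\phi_a(t_a)\big].\tag{9}$$

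We also allow the data to depend on a parameter $\varepsilon$, and $M$ to be the $\varepsilon$-derivative of Eq. 9 at $0$. Fix a general $\alpha_0$, and regard each $y_a(t_a(\alpha_0,\beta))$ as a point with coordinates in the field $\mathcal M$ of meromorphic germs in $\beta$. Then $M$ is an $\mathcal M$-linear combination of values and first derivatives of $P$ at these points. Its *support* is the set of points whose total contribution is nonzero.

**Lemma 2 (converse of Abel's theorem).** *Suppose that $M(1)=0$ for all $(\alpha,\beta)$. If a point of the support comes from $y_a$, then the Zariski closure $\Gamma$ of $y_a$ is a curve, and the support contains at least $\deg\Gamma$ distinct points on $\Gamma$.*

**Proof.** Let $\Phi_a'=P(y_a)\phi_a'$, so that $M(P)=\partial_\beta\sum_a\Phi_a(t_a)$. Since $\partial_{\alpha_l}t_a=-y_{al}\,\partial_\beta t_a$, we obtain
$$\partial_{\alpha_l}M(P)=-\partial_\beta M(Py_l).$$
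This identity survives differentiation in $\varepsilon$. By induction, $\partial_\beta^{\deg P}M(P)=0$. So at $\alpha_0$, every $M(P)$ is a polynomial in $\beta$.

Extend $M$ linearly to $\mathcal M[y]$. Its support is the zero set of the ideal $\{P:M(PP^*)=0\text{ for all }P^*\}$. This ideal is defined by linear equations over $\mathbb C(\beta)$. Hence the support is a finite variety over $\mathbb C(\beta)$, so its points are algebraic and it contains all their conjugates. In particular $\Gamma$ is a curve. The number of conjugates is the degree of the function $\beta=\alpha_0\cdot y$ on $\Gamma$, which is $\deg\Gamma$ for general $\alpha_0$. □

**Remark.** Suppose the $y_a$ are the $n$ curves of a net at a fold, and (i) and (ii) hold. The $n$ points are distinct. Each $\Gamma_i$ that is a curve has degree at least three and carries only one of them. So $M(1)=0$ forces each of the $n$ contributions to vanish.

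**Lemma 3 (algebraic dependence).** *If a net satisfies (i)–(iii) and $\det V(0)\ne0$, then $K$ is algebraic over $K_0$.*

**Proof.** Otherwise there is a nonzero $K_0$-linear derivation $\delta$ of $K$. Choose a $\Bbbk$-embedding $\iota:K\to\mathbb C$. With $\varepsilon^2=0$, define
$$T(f)=\sum_{I}(\iota+\varepsilon\iota\delta)(\partial_L^If)\,\frac{L^I}{I!}\in\mathbb C[\varepsilon][[L]].$$
This is a differential ring homomorphism, and $T(K_0)$ has no $\varepsilon$-part.

The components of $V^{-1}dL$ are closed, and $dv_i$ and $dr_i$ are multiples of the $i$-th one. These identities survive $T$. Integrating the closed forms gives coordinates $t_i$, vanishing at $0$, in which
$$T(v_i)=v_i^0(t_i)+\varepsilon\xi_i'(t_i),\qquad T(r_i)=r_i^0(t_i)+\varepsilon\eta_i'(t_i).$$
Here $(v^0,r^0)$ is a conjugate net with $\det V^0(0)\ne0$. We may take $\xi_i(0)=0$, and the first coordinate of $\xi_i$ vanishes. We drop the superscript $0$.

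Put $\xi=\sum_i\xi_i$. The form $\varpi$ is $d\log\rho$, where $\rho$ is the density of the image of $\exp(\sum_i\int r_i)\,dt$ under $L$. Since $\varpi$ has no $\varepsilon$-part, the continuity equation gives

$$\sum_i\eta_i-\sum_i(\partial_i+r_i)(V^{-1}\xi)_i=\text{const}.\tag{10}$$

Enlarge $\Bbbk$, adjoin $\xi_i$ and $\eta_i$ to $K_i$, and apply Lemma 1. Eq. 10 now holds near a fold. Multiply it by $(\det V)^2$ and restrict to $D$. By Eq. 7, the result is $\mu^2Q\,\theta\cdot\xi=0$. Thus $\theta\cdot\xi(t(\theta))=0$.

Let $t^\varepsilon(\theta)=t+\varepsilon\dot t$ be the critical point of $\theta\cdot(L+\varepsilon\xi)$. The first variation of the critical value is $\theta\cdot\xi=0$. The gradient of the critical value in $\theta$ is $(L+\varepsilon\xi)(t^\varepsilon)$, and its first coordinate is $\sum_it_i^\varepsilon$. Hence $\sum_i\dot t_i=0$.

Apply the Remark to the $\varepsilon$-derivative of Eq. 9, with curves $v_i+\varepsilon\xi_i'$ and $\phi_i(t)=t$. At $\alpha_0$ it gives
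$$\partial_\beta\dot t_i=0,\qquad \xi_i'+\dot t_iv_i'=0.$$
Therefore $\xi_i=\lambda_iv_i+b_i$ with constants $\lambda_i$ and $b_i$. The identity $\theta\cdot\xi=0$ then gives $\sum_ib_i=0$.

These constants belong to the embedded differential fields, so they lie in $\Bbbk$. The same identities thus hold before Lemma 1 is applied. There $\xi(0)=0$ and the $v_i(0)$ are independent, so all $\lambda_i=0$, and then all $\xi_i=0$. Eq. 10 now gives $\eta_i'=0$. So $T$ has no $\varepsilon$-part, which contradicts $\delta\ne0$. □

**Lemma 4 (two nets at a fold).** *Let a convergent net satisfy (i) and (ii) and have a fold. Put $\tau=\zeta^N$ for some $N\ge1$. Let $\hat v_j=(1,\hat y_j)$ and $\hat r_j$ be meromorphic functions of $(w,\zeta)$ with $\det\hat V\not\equiv0$. Define forms $\chi_j$ by $dL=\sum_j\hat v_j\chi_j$, and assume:*

- *$\chi_j$ is closed and proportional to $df_j$, for some nonconstant meromorphic $f_j$;*
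- *$d\hat v_j$ and $d\hat r_j$ are multiples of $\chi_j$;*
- *$\varpi=\sum_j\hat r_j\chi_j-d\log\det\hat V$.*

*Then, after relabelling, one of the following holds:*

*(a) $\hat v_j=v_j$ and $\chi_j=dt_j$ for all $j$.*

*(b) $\hat v_j=v_j\circ\sigma_j$, $\hat r_j=r_j\circ\sigma_j$ and $\chi_j=d\sigma_j$ for all $j$. In this case $\sigma^*\varpi=\varpi$.*

**Proof.** We work near a general point of $D=\{\zeta=0\}$.

*Step 1: behaviour along $D$.* Call $j$ *horizontal* if $f_j$ is nonconstant on $D$, and *vertical* otherwise. For horizontal $j$, the objects $\hat v_j$, $\hat r_j$ and $\chi_j/df_j$ are meromorphic functions of $f_j$. So at a general point $\chi_j=d\hat t_j$, where $\hat t_j$ has nonzero differential on $D$, and $\hat v_j$ and $\hat r_j$ are holomorphic functions of $\hat t_j$. We claim that, on $D$,

$$\theta\cdot\hat v_j=0\ \text{ for horizontal }j,\qquad\sum_idt_i=\sum_{j\text{ horizontal}}d\hat t_j.\tag{11}$$

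Suppose first that all $j$ are horizontal. By Eq. 6, $\varpi$ has a pole along $D$, so $\det\hat V=0$ there. The span of the $\hat v_j$ contains $dL(TD)=\theta^\perp$, and hence equals it. The first coordinate of $dL$ gives the second identity.

Now let $j$ be vertical. After a Möbius transformation, $f_j$ is $\zeta^e$ times a unit, with $e\ge1$. In the target coordinates $(w,\zeta^{2N})$, the $dw$-components of $df_j$ have order at least $e$, while the last component has order $e-2N$. So the direction of $df_j$ tends to $\theta$. As $df_j$ annihilates $\hat v_l$ for $l\ne j$, the direction of each such $\hat v_l$ on $D$ lies in $\theta^\perp$.

If such an $l$ were also vertical, then $D$ would be a leaf of its foliation, and that direction would be constant on $D$. This is impossible because $\theta$ ranges over an open set. So $j$ is the only vertical index. The form $\hat v_j\chi_j=dL-\sum_{l\ne j}\hat v_l\,d\hat t_l$ is then holomorphic. It is a multiple of the nonvanishing form $\zeta^{1-e}df_j$, whose pullback to $D$ is zero. This proves Eq. 11.

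*Step 2: counting.* Differentiating $\theta\cdot\hat v_j=0$ shows that $\theta\cdot\hat v_j'\ne0$. By Eq. 11, Lemma 2 applies to
$$M(P)=\sum_iP(y_i)\,\partial_\beta t_i-\sum_{j\text{ horizontal}}P(\hat y_j)\,\partial_\beta\hat t_j.$$
We assign to each $i$ a set $H_i$ of horizontal indices.

- If the point $y_i$ is not in the support, let $H_i=\{j:\hat y_j=y_i\}$. This set is nonempty, because the points $y_1,\dots,y_n$ are distinct and $\partial_\beta t_i\ne0$ must be cancelled.
- If $y_i$ is in the support, then $\Gamma_i$ is a curve, of degree at least three by (i). Let $H_i$ consist of the $j$ with $\hat y_j$ on $\Gamma_i$. By (ii), no other $y_l$ lies on $\Gamma_i$. So Lemma 2 gives $|H_i|\ge2$.

The sets $H_i$ are disjoint, by (ii) and the distinctness of the $y_i$. There are at most $n$ horizontal indices. Hence the second case never occurs, all indices are horizontal, and each $H_i$ has one element.

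Relabel so that $H_i=\{i\}$. At $\alpha_0$ we have $\hat y_i=y_i$ and $\partial_\beta\hat t_i=\partial_\beta t_i$. After a constant is added to $\hat t_i$, it follows that $\hat v_i$ and $v_i$ are the same function of one variable. Eq. 11 then gives $\hat t=t$ on $D$.

*Step 3: conclusion.* The maps $L(\hat t)$ and $L(t)$ have the same differential and agree on $D$, so they are equal. The normal form gives $\hat t=t$ or $\hat t=\sigma(t)$. The first alternative is (a).

In the second, the two expressions for $\varpi$ give
$$\sum_i\hat r_i(\sigma_i)\,d\sigma_i-\sum_ir_i(t_i)\,dt_i=d\log\frac{\det V\circ\sigma}{\det V}.$$
The ratio on the right is holomorphic and equals $-1$ on $D$. So $\sum_i(\hat r_i-r_i)(t_i)\,dt_i=0$ on $D$. The Remark, with $\phi_i'=\hat r_i-r_i$, shows that $\hat r_i=r_i$ as functions of one variable. This is (b). □

**Lemma 5 (a reflection forces algebraicity).** *Consider the conjugate net of Lemma 1, with $E_i=K_i$. If $v_1\circ\sigma_1$ and $r_1\circ\sigma_1$ are algebraic over $K$, then $(y_1,r_1)$ lies on an algebraic curve.*

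**Proof.** Otherwise two coordinates $f,g$ of $(y_1,r_1)$ are algebraically independent over $\mathbb C$. Since $\operatorname{trdeg}(K/E')=1$, the functions $f\circ\sigma_1$ and $g\circ\sigma_1$ satisfy a nonzero polynomial relation over $E'$. Write it as
$$\sum_\lambda b_\lambda\,P_\lambda(f\circ\sigma_1,\,g\circ\sigma_1)=0,$$
where the $b_\lambda\in E'$ are linearly independent over $K_1$ and the $P_\lambda$ are nonzero polynomials over $K_1$.

The function $\Delta=\sigma_1-t_1$ vanishes on $D$, and it is not identically zero by Eq. 8. Taylor's formula gives
$$P_\lambda(f\circ\sigma_1,g\circ\sigma_1)=\sum_ma_{\lambda m}\Delta^m,\qquad a_{\lambda m}\in K_1.$$
For each $\lambda$, some $a_{\lambda m}$ is nonzero. Otherwise, setting $t_1=0$ would give a relation between $f$ and $g$ over $\mathbb C$.

Let $m$ be the least exponent that occurs for any $\lambda$. Divide the relation by $\Delta^m$ and restrict to $D$. The nonzero element $\sum_\lambda b_\lambda a_{\lambda m}$ of $E'$ then vanishes on $D$, and hence at $0$. This contradicts Lemma 1. □

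### A.2 Theorems on Smooth Models

**Proof of Theorem 1.** Let source 1 be nowhere algebraic.

We first choose points at which Taylor series lose no algebraic information. Call $s_i$ *typical* if $\psi_{i1}(s_i)\ne0$ and every polynomial relation among the Taylor series of $(y_i,r_i)$ at $s_i$ holds on a neighbourhood of $s_i$.

Typical points form a residual set. To see this, fix a degree and let $\Phi$ be the vector of monomials in $(y_i,r_i)$ up to that degree. The span of all derivatives of $\Phi$ at a point has lower semicontinuous, bounded dimension. This dimension is therefore locally constant on a dense open set. There the spans form a smooth subbundle that is closed under differentiation, so they are locally constant. Intersecting over all degrees proves the assertion.

By (iii), $\det DL\ne0$ on a dense open set. The coordinates of $\mathbf h$ are open maps. So there is a dense set of points $\mathbf s$ at which $\det DL\ne0$ and all $s_i$ and $h_j(\mathbf s)$ are typical. Fix such a point.

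The Taylor series of the two models give two nets satisfying (i)–(iii). View both as power series in $L-L(\mathbf s)$. By Eq. 4 they have the same form $\varpi$, and hence the same field $K_0$. Lemma 3 shows that $\hat K$ is algebraic over $K_0\subset K$. So $K\hat K$ is a finite extension of $K$, generated by the $\hat v_j$ and $\hat r_j$.

Apply Lemma 1 to the first net. This embeds $K$ in the meromorphic functions on a polydisc containing a fold. Near a general point of $D$, the minimal polynomial of a primitive element of $K\hat K$ has a root that is meromorphic in $(w,\tau^{1/N})$, by Puiseux's theorem with parameters. This root extends the embedding to $K\hat K$. The extension commutes with the $\partial/\partial L_u$, because derivations extend uniquely to algebraic extensions.

All hypotheses of Lemma 4 therefore hold, with $f_j$ any nonconstant coordinate of $\hat y_j$. In case (b), Lemma 5 puts the series $(y_1,r_1)$ on an algebraic curve. As $s_1$ is typical, source 1 would be algebraic on an interval, contrary to our assumption.

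So case (a) holds, and after relabelling $\hat v_j=v_j$ in $K\hat K$. At the original point this gives $d\hat t_j=dt_j$. Thus $D\mathbf h(\mathbf s)$ is a generalized permutation matrix. By continuity and invertibility, the same is true at every point, with a locally constant permutation. Since $S$ is a product of intervals, $\mathbf h$ is trivial. □

**Proof of Theorem 2.** After a general linear change of the coordinates of $L$, no $\psi_{i1}$ or $\hat\psi_{j1}$ vanishes identically. Move from $\mathbf s^0$ to a nearby general point of the fold. There the true model gives a convergent net with a fold, satisfying (i) and (ii). The second model gives meromorphic data as in Lemma 4, with $N=1$ and $f_j=h_j$.

In case (a) of that lemma, each $dh_j$ is proportional to $ds_j$ after relabelling. By analyticity, $\mathbf h$ is trivial.

In case (b), each $dh_j$ is proportional to $d\sigma_j$, so $\mathbf h\circ\sigma$ is trivial near $\mathbf s^0$. The identity $\sigma^*\varpi=\varpi$ makes $(J\circ\sigma)/J$ constant. As $J$ has a simple zero along $D$, this constant is $-1$. Thus $\sigma$ preserves both $L$ and the measure $\prod_im_i\,ds_i$, which proves statement (a).

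It also follows that $\sigma_*X=-X$. So $X^2J$ is odd under $\sigma$ and vanishes at its fixed points, which proves statement (b).

Finally, the two models have the same score curves on open arcs. By analyticity, if $p$ satisfies (i)–(iii), then so does $q$. Eq. 8 shows that $\sigma$ is not trivial, so neither is $\mathbf h$. By Theorem 1, every source is algebraic on some interval, and hence everywhere. This proves statement (c). □

**Proof of Theorem 3.** We use a flow of Nambu (1973), extending the one-class obstruction of Buchholz et al. (2022). Complete $L_1,\dots,L_k$ by coordinate functions to $F_1,\dots,F_{n-1}$, with independent differentials at the given point. Let $\Omega=\prod_im_i\,ds_1\wedge\dots\wedge ds_n$. Choose a smooth function $b$ that is positive exactly on $(a,\infty)$, and define a vector field $W$ by
$$\iota_W\Omega=b(L_1)\,dF_1\wedge\dots\wedge dF_{n-1}.$$
The right side is closed because $F_1=L_1$. So the flow of $W$ preserves $\Omega$. It also preserves every $F_l$, and therefore every class distribution. In setting (V), it preserves volume.

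The field $W$ is nonzero and compactly supported. For a small positive time, its flow $\mathbf h$ is not the identity, but equals the identity outside a compact set. Since $n\ge2$, such a map cannot be trivial. Hence $\mathbf g=\mathbf h\circ\mathbf f^{-1}$ is the required solution. □
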